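\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainlemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Imax}{\mathrm{I}_{\max}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Quantum message compression by weak rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the message compression theorem of Anshu, Devabathini and Jain. For a known finite-dimensional pure state $\Phi_{RAMB}$, and with free shared entanglement, the theorem lets Alice transfer the register $M$ to Bob with squared fidelity at least $1-\eps^2$, using a quantum message of log-dimension at most $\frac12\Imax(RB:M)_\Phi+\log(1/\eps)$. In our protocol Alice tests copies of an entangled state one at a time, with increasing strength, and names the first copy she accepts. The analysis consists of linear algebra on one copy and a telescoping product. It uses no convex-split lemma, no entropy inequality and no Uhlmann theorem. As applications, we recover the upper bounds of those authors for state redistribution and state splitting, their port-based teleportation bound, and the fidelity form of their convex-split lemma.
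\end{abstract}

\maketitle

Quantum source coding began with Schumacher~\cite{Sch}. Its extensions to state merging~\cite{HOW}, state splitting~\cite{ADHW,BCR} and state redistribution~\cite{DY} ask for a register to be moved while its entanglement with all other systems is preserved. Anshu, Devabathini and Jain~\cite{ADJ} proved a general one-shot theorem of this kind. With shared entanglement, a message can be compressed to half its max-information with the receiver and the purifying reference, plus $\log(1/\eps)$ qubits for error $\eps$.

Their proof has two stages. The \emph{convex-split lemma} shows that a certain mixture on many registers is close to a product state. It is derived from the monotonicity of relative entropy, the operator monotonicity of the logarithm, and an inequality between relative entropy and fidelity. Uhlmann's theorem then supplies an encoder, which acts jointly on all of the sender's registers.

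Later work has refined the first stage~\cite{CG,Gour,Wilde}. The shortest route we know is that of Gour~\cite{Gour}, who evaluates the collision divergence of the mixture exactly. Comparing quantum R\'enyi divergences of orders $\frac12$, $2$ and $\infty$ then gives the lemma. The second stage still uses Uhlmann's theorem; see \cite[Lemma 4.7]{LLL} for a recent account. For the special case of teleportation through maximally entangled ports, Anshu and Nguyen~\cite{AN}, following~\cite{SSW}, give an elementary protocol from a second-moment estimate and one joint reflection.

In this work we dispense with both stages and run rejection sampling directly. This approach was considered in~\cite{ADJ} and set aside, because a rejected trial damages a coherent input. We show that the damage is affordable if the trials are weak. The resulting measurements are given by formulas, and each involves only the input and one copy of the shared state. The only outside protocol we invoke is superdense coding. The complete proof of the theorem is in the main text, and the appendices concern only its consequences.

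\subsection*{Preliminaries}

Hilbert spaces are finite dimensional and logarithms are to base $2$. We write $\Phi$ for $\ket\Phi\bra\Phi$, and omitted subscripts denote partial traces. The fidelity is $\F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$. The main proof needs only the case $\F^2(\Phi,\tau)=\bra\Phi\tau\ket\Phi$ of a pure state $\Phi$. The \emph{error} of a protocol is the purified distance $\sqrt{1-\F^2}$ between its output and its target.

The \emph{max-information} $\Imax(P:M)_\rho$ is the least value of $\log\lambda$ such that $\rho_{PM}\le\lambda\,\rho_P\otimes\sigma_M$ for some state $\sigma_M$. The least value exists by compactness, and taking traces shows that $\lambda\ge1$.

As in~\cite{ADJ}, shared entanglement is free, and sending a register of dimension $q$ costs $\log q$ qubits. By \emph{superdense coding}~\cite{BW}, such a register and a shared maximally entangled state convey one of $q^2$ classical messages without error.

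\subsection*{One way protocols and weak tests}

In compression by rejection sampling~\cite{JRS,HJMR}, Alice and Bob share many copies of a fixed state. Alice tests them in turn and tells Bob which one she accepted. Following~\cite{IH}, we call the copies \emph{ports}.

For a state $\sigma_M=\sum_y s_y\ket y\bra y$, with orthonormal $\ket y$ and all $s_y>0$, a port is
\[
\ket\sigma_{LM'}=\sum_y\sqrt{s_y}\,\ket y_L\ket y_{M'} .
\]
Alice holds $L$, whose dimension is the rank of $\sigma_M$. Bob holds $M'$, a register of the same type as $M$. Acceptance should move the contents of $M$ into $M'$, and rejection should leave the input and the port nearly unchanged. The next lemma provides such a test, with Kraus operators $Y$ (accept) and $N$ (reject).

\begin{mainlemma}[Weak-test lemma]
Let $\ket\Phi_{PAM}$ be a pure state with $\Phi_{PM}\le\lambda\,\Phi_P\otimes\sigma_M$, and let $S=\supp\Phi_{AM}$. For every real $m\ge\lambda$ there are operators $Y_m:S\otimes\Hs_L\to\Hs_A$ and $N_m:S\otimes\Hs_L\to S\otimes\Hs_L$, with $Y_m^\dagger Y_m+N_m^\dagger N_m\le I$, such that for all $\ket\psi\in S$,
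\begin{align}
Y_m\ket\psi_{AM}\ket\sigma_{LM'}&=\frac{\sqrt{2m-\lambda}}{m}\,\ket\psi_{AM'},\label{eq:yes}\\
\bra\sigma_{LM'}\,N_m\ket\psi_{AM}\ket\sigma_{LM'}&=\frac{m-1}{m}\,\ket\psi_{AM}.\label{eq:no}
\end{align}
\end{mainlemma}

\begin{proof}
Let $K:S\otimes\Hs_L\to\Hs_A$ be the restriction of $I_A\otimes\sum_y s_y^{-1/2}\bra y_M\bra y_L$, and let $X=K^\dagger K$, an operator on $S\otimes\Hs_L$. Since $\Phi_M\le\lambda\sigma_M$, we have $S\subseteq\Hs_A\otimes\supp\sigma_M$. Hence
\begin{equation}\label{eq:tele}
K\ket\psi_{AM}\ket\sigma_{LM'}=\ket\psi_{AM'}\qquad\text{for all }\ket\psi\in S .
\end{equation}
Renaming $M$ as $M'$ preserves inner products, so $\bra\sigma X\ket\sigma=I_S$.

The marginal of $\ket\Phi\ket\sigma$ on $AML$ has support $S\otimes\Hs_L$. By the Schmidt decomposition, every $u\in S\otimes\Hs_L$ therefore has the form $u=\bra v_{PM'}(\ket\Phi\ket\sigma)$ for some vector $v$. By \eqref{eq:tele}, $Ku=\bra v_{PM'}\ket\Phi_{PAM'}$, and so
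\[
\|Ku\|^2=\bra v\Phi_{PM'}\ket v\le\lambda\bra v\Phi_P\otimes\sigma_{M'}\ket v=\lambda\|u\|^2 .
\]
Thus $0\le X\le\lambda I$. Now set
\[
Y_m=\frac{\sqrt{2m-\lambda}}{m}\,K,\qquad N_m=I-\frac Xm .
\]
Then \eqref{eq:yes} follows from \eqref{eq:tele}, and \eqref{eq:no} follows from $\bra\sigma X\ket\sigma=I_S$. Finally,
\[
Y_m^\dagger Y_m+N_m^\dagger N_m=I-\frac{X(\lambda I-X)}{m^2}\le I.\qedhere
\]
\end{proof}

To see why weak tests help, note that the squares of the coefficients in \eqref{eq:yes} and \eqref{eq:no} add up to $1-(\lambda-1)/m^2$. For large $m$, a test accepts with probability about $2/m$, while the weight it spoils is only $(\lambda-1)/m^2$. Alice should therefore take $m$ comparable to the number of ports she has left.

\emph{Connection to previous work:} The operator $K$ is post-selected teleportation~\cite{Tele,MH}. The bound on its norm is Douglas's factorization argument~\cite{Dou}, and turning an operator inequality into a test on a purification is familiar from Jain, Radhakrishnan and Sen~\cite{JRS}. Trading a first-order effect against second-order damage is the principle behind the quantum Zeno effect~\cite{MS}. It also underlies simulation by weak interactions with fresh copies of a state~\cite{LMR,PW}. The shared state and Bob's decoder are those of~\cite{ADJ}. Our contribution is the sequential encoder and its analysis.

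\subsection*{Compressing a one-way quantum message}

We now prove the main theorem of~\cite{ADJ}, with its conclusion in the stronger form of an operator inequality.

\begin{theorem}[Quantum message compression]\label{thm:main}
Let $0<\eps\le1$, and let $\ket\Phi_{RAMB}$ be a pure state held by Referee $(R)$, Alice $(AM)$ and Bob $(B)$. There is an entanglement-assisted one-way protocol, at the end of which Bob holds $M$, whose output satisfies
\[
\Phi'_{RAMB}\ge(1-\eps^2)\,\Phi_{RAMB},\qquad\text{and hence}\qquad\F^2(\Phi,\Phi')\ge1-\eps^2 .
\]
Its communication cost is at most $\frac12\Imax(RB:M)_\Phi+\log(1/\eps)$ qubits.
\end{theorem}

\begin{proof}
Put $P=RB$ and $\lambda=2^{\Imax(P:M)_\Phi}$, and choose $\sigma_M$ with $\Phi_{PM}\le\lambda\,\Phi_P\otimes\sigma_M$. Alice and Bob share $n$ ports $\ket\sigma_{L_jM_j}$. With $m_j=j+\lambda-1$, they proceed as follows.
\begin{enumerate}
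\item Alice measures the projector $\Pi_S$ onto $S=\supp\Phi_{AM}$, and aborts if the check fails. On input $\Phi$ it always passes.
\item For $j=n,n-1,\dots,1$, she measures $AML_j$ with Kraus operators $Y_{m_j}$ (accept), $N_{m_j}$ (reject) and a third that completes the measurement (abort). She continues only after a rejection, which leaves $AM$ in $S$.
\item If she accepts port $j$, she sends $j$. If she aborts or rejects every port, she sends $1$. Bob takes the port she names as his register $M$, and Alice keeps $A$. The other ports and Alice's remaining registers are discarded.
\end{enumerate}

\emph{Output.} Compute the partial trace over each unselected port $L_iM_i$ in an orthonormal basis containing $\ket\sigma$. This writes $\Phi'$ as a sum of positive semidefinite terms, indexed by Alice's outcomes and by basis vectors. For each $j$, keep only the term in which Alice accepts port $j$ and every other port is contracted with $\bra\sigma$.

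Port $i$ is touched only by its own test, so its contraction may be carried out immediately after that test. Since $\ket\Phi\in\Hs_P\otimes S$, equation \eqref{eq:no} applies successively to ports $n,\dots,j+1$, and then \eqref{eq:yes} applies to port $j$. Each untested port contributes a factor $1$. The term we kept is therefore $a_j^2\,\Phi$, where
\begin{equation}\label{eq:amp}
a_j=\frac{m_{n-1}}{m_n}\cdot\frac{m_{n-2}}{m_{n-1}}\cdots\frac{m_j}{m_{j+1}}\cdot\frac{\sqrt{2m_j-\lambda}}{m_j}
=\frac{\sqrt{2j+\lambda-2}}{n+\lambda-1}.
\end{equation}
As $\sum_{j=1}^n(2j+\lambda-2)=n(n+\lambda-1)$, we obtain
\begin{equation}\label{eq:out}
\Phi'\ge\sum_{j=1}^n a_j^2\,\Phi=\frac{n}{n+\lambda-1}\,\Phi .
\end{equation}

\emph{Cost.} Take $n=q^2$ with $q=\lfloor\sqrt\lambda/\eps\rfloor\ge1$. Superdense coding sends Alice's index at cost $\log q\le\frac12\log\lambda+\log(1/\eps)$. Since $2\sqrt\lambda/\eps\le\lambda+\eps^{-2}$,
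\[
n\ge(\sqrt\lambda/\eps-1)^2\ge(\lambda-1)(\eps^{-2}-1).
\]
This rearranges to $n/(n+\lambda-1)\ge1-\eps^2$.
\end{proof}

The computation of the output holds for every $n$ and every pair $(\sigma,\lambda)$ allowed by the lemma. Moreover, \eqref{eq:yes} and \eqref{eq:no} hold on all of $S$. So if the same protocol is run on any pure state $\Theta$ of $AM$ and an arbitrary reference, its output satisfies
\begin{equation}\label{eq:general}
\Theta'\ge\frac{n}{n+\lambda-1}\,\Pi_S\,\Theta\,\Pi_S .
\end{equation}

\subsection*{Application: Quantum state redistribution}

In state redistribution, a pure state $\Psi_{RABC}$ is held by Referee $(R)$, Alice $(AC)$ and Bob $(B)$, and $C$ must be moved to Bob. State splitting is the case of trivial $B$. The bounds in~\cite{ADJ} use the following quantities.

\begin{definition}
The quantity $\mathrm Q^\eps_\Psi$ is the infimum of $\Imax(RB:CT)_\kappa$ over registers $T$, unitaries $U_{BCT}$, and states $\theta_T$ and $\kappa_{RBCT}$, such that $\kappa_{RB}=\Psi_{RB}$ and $U\kappa U^\dagger$ is within purified distance $\eps$ of $\Psi_{RBC}\otimes\theta_T$. The quantity $\Imax^\eps(R:C)_\Psi$ is the infimum of $\Imax(R:C)_\rho$ over states $\rho_{RC}$ within purified distance $\eps$ of $\Psi_{RC}$.
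\end{definition}

\begin{corollary}\label{cor:redist}
Let $\Psi_{RABC}$ be pure and $0<\eps<1$. There is an entanglement-assisted one-way redistribution protocol with error at most $2\eps$ and cost at most $\frac12\mathrm Q^\eps_\Psi+\log(2/\eps)$. If $B$ is trivial, there is one with error at most $\sqrt3\,\eps$ and cost at most $\frac12\Imax^\eps(R:C)_\Psi+\log(2/\eps)$.
\end{corollary}

The proof is in Appendix~\ref{app:redist}.

\subsection*{Application: Port-based teleportation}

If Alice sends her index classically, Bob does nothing except select a port. Our protocol is then a port-based teleportation scheme in the sense of Ishizaka and Hiroshima~\cite{IH}.

\begin{corollary}
For a finite ensemble $\{p_i,\ket{\psi^i}_M\}$ with all $p_i>0$, let $\ket\Psi_{RM}=\sum_i\sqrt{p_i}\ket i_R\ket{\psi^i}_M$, and suppose that $\Psi_{RM}\le\lambda\,\Psi_R\otimes\sigma_M$. Then one protocol with $n$ ports $\ket\sigma$ teleports every unit vector in the span of the $\ket{\psi^i}$ with squared fidelity at least $n/(n+\lambda-1)\ge1-\lambda/n$.
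\end{corollary}

\begin{proof}
Apply \eqref{eq:general} with $\Phi=\Psi$ and trivial $A,B$. Here $S$ is the span of the $\ket{\psi^i}$.
\end{proof}

In~\cite{ADJ} the bound $1-\lambda/n$ is stated for the average over the ensemble. For an arbitrary input of dimension $d$, take $\Phi_{RM}$ maximally entangled, $\sigma=I/d$ and $\lambda=d^2$. Then $X=d^2\Omega$, where $\Omega$ projects onto the maximally entangled state $d^{-1/2}\sum_y\ket y_M\ket y_{L_j}$. No test aborts, and the rejection operator for port $j$ is
\[
I-\frac{d^2}{j+d^2-1}\,\Omega .
\]
Thus at most $n$ two-qudit measurements give entanglement fidelity at least $n/(n+d^2-1)$. The scaling $1-O(d^2/n)$ is already known for collective measurements~\cite{BK,AN}.

\subsection*{Conclusion}

Rejection sampling compresses a coherent message once its tests are suitably weakened, and it attains the bound of~\cite{ADJ} with no loss in the constants. The fidelity form of the convex-split lemma becomes a consequence of the protocol, as Appendix~\ref{app:convex} shows. We have not reproved the relative entropy form of that lemma or its later refinements~\cite{CG,Gour,Wilde}, none of which the theorem needs. It would be interesting to know whether sequential tests can also achieve those refinements.

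\appendix

\section{Preliminaries for the applications}

The following standard facts can be found in \cite[Section 3.2]{Wat} and~\cite{Tom}. They play no part in the proof of Theorem~\ref{thm:main}. We extend $\F$ to positive semidefinite operators by the same formula.

\begin{fact}[Uhlmann's theorem]\label{f:uhl}
Let $\alpha,\beta\ge0$, and fix a purification $\ket\alpha$ whose purifying register is large enough to purify $\beta$. Then $\F(\alpha,\beta)$ is the maximum of $|\langle\alpha|\beta\rangle|$ over purifications $\ket\beta$. Any two purifications of one operator are related by an isometry from the smaller purifying register into the larger.
\end{fact}

\begin{fact}\label{f:metric}
Purified distance is a metric on states, and quantum channels do not increase it.
\end{fact}

\begin{fact}\label{f:super}
For positive semidefinite operators, $\F(\sum_j\alpha_j,\sum_j\beta_j)\ge\sum_j\F(\alpha_j,\beta_j)$.
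\end{fact}

\section{The convex-split bound}\label{app:convex}

\begin{corollary}[Fidelity form of the convex-split lemma of~\cite{ADJ}]
Let $\rho_{PM}$ and $\sigma_M$ be states with $\rho_{PM}\le\lambda\,\rho_P\otimes\sigma_M$. Put $\tau_j=\rho_{PM_j}\otimes\bigotimes_{i\ne j}\sigma_{M_i}$ and $\omega=\rho_P\otimes\sigma^{\otimes n}$. Then
\[
\F^2\Big(\omega,\ \frac1n\sum_{j=1}^n\tau_j\Big)\ge\frac n{n+\lambda-1}\ge\frac1{1+\lambda/n}.
\]
\end{corollary}

\begin{proof}
Run Alice's tests on a purification $\ket\Phi_{PAM}$ of $\rho_{PM}$. Let $\ket{w_j}$ be the unnormalized global vector when she accepts port $j$, and let $\omega_j$ be its marginal on $PM_1\cdots M_n$. Her measurements do not change the average state of these registers, so $\sum_j\omega_j\le\omega$.

By \eqref{eq:amp}, $\ket{w_j}$ has inner product $a_j$ with $\ket\Phi_{PAM_j}\otimes\bigotimes_{i\ne j}\ket\sigma_{L_iM_i}$, which purifies $\tau_j$. Hence $\F(\omega_j,\tau_j)\ge a_j$ by Fact~\ref{f:uhl}. Put $f=\sum_ja_j^2=n/(n+\lambda-1)$ and $\tau'=\sum_j(a_j^2/f)\,\tau_j$. Fact~\ref{f:super}, applied with the additional pair $(\omega-\sum_j\omega_j,\,0)$, gives
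\[
\F(\omega,\tau')\ge\sum_j\frac{a_j}{\sqrt f}\,\F(\omega_j,\tau_j)\ge\sqrt f .
\]
Cyclic shifts of the ports preserve fidelity and fix $\omega$, and the average of the shifts of $\tau'$ is $\frac1n\sum_j\tau_j$. A second use of Fact~\ref{f:super} completes the proof.
\end{proof}

\section{Communication bounds on state redistribution and state splitting}\label{app:redist}

\begin{proof}[Proof of Corollary~\ref{cor:redist}]
\emph{Redistribution.} We follow the reduction in~\cite{ADJ}. Choose a feasible $(T,U,\theta,\kappa)$ with $\Imax(RB:CT)_\kappa\le\mathrm Q^\eps_\Psi+1$. Take purifications $\ket\kappa_{RBCTG}$ and $\ket\theta_{TE}$, choosing first $G$ and then $E$ sufficiently large. Fact~\ref{f:uhl} gives an isometry $V:AC\to CTG$ with $V\ket\Psi=\ket\kappa$. It also gives an isometry $W:G\to AE$ such that $(W\otimes U)\ket\kappa$ is within purified distance $\eps$ of $\ket\Psi\ket\theta$.

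Alice applies $V$ and transfers $CT$ by Theorem~\ref{thm:main}, with error at most $\eps$. She then applies $W$, Bob applies $U$, and they discard $E$ and $T$. By Fact~\ref{f:metric} the total error is at most $2\eps$. The cost is at most $\frac12(\mathrm Q^\eps_\Psi+1)+\log(1/\eps)$, which is below the stated bound.

\emph{Splitting.} Choose $\rho_{RC}$ within purified distance $\eps$ of $\Psi_{RC}$, with $\Imax(R:C)_\rho\le\Imax^\eps(R:C)_\Psi+1$. Alice appends a sufficiently large ancilla to form $\ket\Theta=\ket\Psi_{RAC}\ket0_{A'}$. By Fact~\ref{f:uhl}, $\rho$ has a purification $\ket\Phi_{RAA'C}$ with $|\langle\Phi|\Theta\rangle|^2\ge1-\eps^2$.

The parties run the protocol of Theorem~\ref{thm:main} designed for $\Phi$, with message register $C$, on the input $\Theta$. Since $I_R\otimes\Pi_S\ge\Phi$, inequality \eqref{eq:general} gives
\[
\bra\Theta\Theta'\ket\Theta\ge(1-\eps^2)\,\bra\Theta\Pi_S\ket\Theta^2\ge(1-\eps^2)^3\ge1-3\eps^2 .
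\]
Discarding $A'$ does not increase the error. The cost is at most $\frac12(\Imax^\eps(R:C)_\Psi+1)+\log(1/\eps)$, again below the stated bound.
\end{proof}

\end{document}
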